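\documentclass[10pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algpseudocode}
\usepackage{booktabs}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hY}{\widehat{\mathcal{Y}}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\title{Panprediction in One Sweep: \\ A Short Proof of the Sample Complexity Bounds}
\author{Claude}
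\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A panpredictor is one probability forecast that can be post-processed to compete with a hypothesis class under many losses and on many groups.
Balakrishnan, Haghtalab, Hsu, Lee, and Zhao proved that $\tO(1/\eps^3)$ samples suffice to learn a deterministic panpredictor and that $\tO(1/\eps^2)$ suffice for a randomized one.
Noarov and Roth later closed the gap with a derandomization procedure.
We give a short, elementary proof of the deterministic $\tO(1/\eps^2)$ bound, which contains both of the original bounds.
The idea is to run exponential weights over the \emph{domain} instead of over the sample.
Each context is visited once and receives one prediction, so there are no iterates to average, select from, or derandomize.
The analysis consists of two expectation bounds and Markov's inequality.
\end{abstract}

\section{Introduction}

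Suppose an agency publishes, for each address in a country, the probability of a flood in the coming year.
An insurer uses the number to price policies along the coast, while a town uses it to decide which streets to protect.
These users have different losses and care about different, overlapping sets of addresses.
Each would like the published number to serve as well as a model trained for that user alone.

Balakrishnan et al.~\citep{BHHLZ} named this goal \emph{panprediction} and showed that it costs few samples.
Their proof reduces it to step calibration, which they attain by simulating a repeated game.
The game produces a sequence of predictors.
Mixing them gives a randomized predictor from $\tO(\eps^{-2})$ samples.
A second version of the game, combined with adaptive data analysis, gives a deterministic one from $\tO(\eps^{-3})$ samples.
Noarov and Roth~\citep{NR} obtained a deterministic predictor at the $\tO(\eps^{-2})$ rate by constraining the mixture and then rounding it.
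All three arguments first build many predictors and then work to turn them into one.

\begin{quote}
\emph{Can a single panpredictor be built directly, at the $\tO(\eps^{-2})$ rate, with a proof that fits on a page or two?}
\end{quote}

We show that it can. Let $d$ be the sum of the dimensions of the hypothesis class and the group class, and let $\gamma$ be a lower bound on the group probabilities. In the model of \citep{BHHLZ}, we learn a deterministic step calibrated predictor, and hence a panpredictor, from
\begin{equation}\label{eq:headline}
O\left(\frac{d\log(2/(\eps\gamma))+\log(1/\delta)}{\eps^2\gamma}\right)
\end{equation}
samples, with failure probability $\delta$.
This implies the sample complexity bounds of both Theorem~4.2 and Theorem~4.3 of \citep{BHHLZ}, including the dependence on $\gamma$ that they record in their Appendix~C.
The $\tO(\eps^{-2})$ rate for deterministic predictors is due to Noarov and Roth. Our contribution is the algorithm and its proof.

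After a standard covering step, the domain is finite.
We list it in any fixed order and treat each \emph{context} as one round of online learning.
In the round for $x$ we choose $p(x)$, and only then read the training examples located at $x$ and update a weight for each calibration test.
If the sample size is Poisson, the data at different contexts are independent, so $p(x)$ is independent of the examples that score it.
Summing over rounds is then the same as integrating over the domain, and the online guarantee becomes a population guarantee for the one function $p$.

The remaining difficulty is that a heavy context carries many examples, so its round can move the weights a long way.
We handle this by adding one term, computed from a second sample, to the equation that defines $p(x)$.
The subtraction formula for $\cosh$ then shows that the round costs only the \emph{difference} between the two samples at $x$.
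Heavy and light contexts are covered by the same calculation.
Table~\ref{tab:compare} compares the proofs.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lllp{8cm}@{}}
\toprule
Proof & Predictor & Samples & Ingredients, apart from covering and the reduction \\
\midrule
\citep{BHHLZ} & randomized & $\tO(\eps^{-2})$ & Two no-regret players, stochastic approximation, averaging of iterates \\[2pt]
\citep{BHHLZ} & deterministic & $\tO(\eps^{-3})$ & No-regret and best-response players, adaptive data analysis, selection of an iterate \\[2pt]
\citep{NR} & deterministic & $\tO(\eps^{-2})$ & Confidence intervals at atoms, online learning with interval hints, online-to-batch conversion, a partition into light cells, concentration for cellwise rounding \\[2pt]
Here & deterministic & $\tO(\eps^{-2})$ & One loop and two expectation bounds (Lemmas~\ref{lem:weights} and~\ref{lem:bias}) \\
\bottomrule
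\end{tabular}
\caption{Routes to panprediction. The only learning-theoretic results we use without proof are Sauer's lemma and the $\eps$-net theorem, both for the covering step.}
\label{tab:compare}
\end{table}

\subsection{Related Works}

\paragraph{Omniprediction and multi-group learning}
Panprediction combines omniprediction~\citep{GKRSW}, which has many losses and one group, with multi-group learning~\citep{RY,TH}, which has one loss and many groups.
The reduction in Section~\ref{sec:reduce} is Theorem~3.2 of \citep{BHHLZ}.
It rests on the loss outcome indistinguishability argument of Gopalan et al.~\citep{GHKRW} and on the use of threshold tests in \citep{OKK,QZ}.
We reprove it, replacing approximate bases by an exact integral formula.

\paragraph{Deterministic predictors}
The deterministic bound of \citep{BHHLZ} uses the game dynamics of \citep{HJZ} and the adaptive query algorithm of \citep{BNSSSU}.
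Gibbs and Tibshirani~\citep{GT} gave a direct deterministic omnipredictor at the optimal rate for proper losses.
The work closest to ours is that of Noarov and Roth~\citep{NR}, whose rounding method is reused in \citep{LNR,Oko}.
They identified atoms as the obstacle to determinism, and the idea of steering the prediction at each atom with a held-out sample is theirs.
They also order the domain, for the purpose of cutting it into rounding cells.
We use the order as the time axis of the learner, and we are not aware of an earlier proof in this area that does so.

\paragraph{Online forecasting}
Each round of our algorithm is assembled from familiar parts.
The weights are those of Hedge~\citep{FS}.
Predicting at a root of a weighted sum of tests is defensive forecasting~\citep{VTS}, and randomizing between adjacent grid points is standard in online calibration~\citep{Fos,GJNPR}.
The second sample plays the role of a hint in optimistic online learning~\citep{RS}.
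Drawing a Poisson number of examples to make counts independent is a classical device.

\section{Models and Preliminaries}\label{sec:prelim}

We work in the model of \citep{BHHLZ}.
Examples $(x,y)$ are drawn from an unknown distribution $D$ on $\cX\times\{0,1\}$.
The action space $\hY$ is $\{0,1\}$ or $[0,1]$.
We are given a class $\cH$ of hypotheses $h:\cX\to\hY$, a class $\cG$ of groups $g:\cX\to\{0,1\}$, and a class $\cL$ of losses $\ell:\hY\times\{0,1\}\to[-1,1]$.
Write $P_g=\Pr_D(g(x)=1)$. The learner knows a number $\gamma\in(0,1]$ with $P_g\ge\gamma$ for all $g$, but it need not know the $P_g$ themselves.

When $1/\lambda$ is an integer, let $I_\lambda=\{0,\lambda,2\lambda,\dots,1\}$.
As in \citep{BHHLZ}, hypotheses are quantized to take values in $I_\lambda$.
They take $\lambda=\Theta(\eps)$, and we allow any $\lambda$; for binary hypotheses, $\lambda=1$.
Appendix~\ref{app:quant} explains the role of this convention.
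Logarithms are natural, and we make the usual measurability assumptions of VC theory.

\subsection{Panprediction}

Let $V(\psi)$ denote the total variation of $\psi:[0,1]\to\mathbb{R}$. A function on $\{0,1\}$ is regarded as a function on $[0,1]$ by linear interpolation.

\begin{assumption}\label{as:bv}
$V(\ell(\cdot,y))\le1$ for every $\ell\in\cL$ and $y\in\{0,1\}$.
\end{assumption}

\begin{assumption}\label{as:dim}
$\cH$ has pseudo-dimension $d_H<\infty$ (VC dimension, if it is binary), and $\cG$ has VC dimension $d_G<\infty$.
\end{assumption}

Put $d=\max\{1,d_H+d_G\}$.
We use the pseudo-dimension only through one immediate consequence: for each fixed $w$, the sets $\{x:h(x)\le w\}$, $h\in\cH$, have VC dimension at most $d_H$.

For $p\in[0,1]$, let $\ell_p(a)=p\,\ell(a,1)+(1-p)\,\ell(a,0)$.
The post-processing $k_\ell(p)$ is a minimizer of $\ell_p$ over $\hY$. As in \citep{BHHLZ} a minimizer is assumed to exist, and ties may be broken by any fixed rule.

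\begin{definition}[Panprediction]
A function $p:\cX\to[0,1]$ is an $(\cL,\cG,\cH,\eps)$-panpredictor if, for all $\ell\in\cL$, $g\in\cG$, and $h\in\cH$,
\[
\E_D\bigl[\ell(k_\ell(p(x)),y)-\ell(h(x),y)\bigm| g(x)=1\bigr]\le \eps/\sqrt{P_g}.
\]
\end{definition}

\subsection{Step Calibration}

\begin{definition}[Step Calibration]
A function $p:\cX\to[0,1]$ is $(\cG,\cH,\eps)$-step calibrated if, for all $v,w\in[0,1]$, $g\in\cG$, and $h\in\cH$,
\[
\Bigl|\E_D\bigl[(y-p(x))\,\one[p(x)\le v,\ h(x)\le w]\bigm| g(x)=1\bigr]\Bigr|\le \eps/\sqrt{P_g}.
\]
\end{definition}

A \emph{randomized} predictor is a distribution over functions $p$, and for it the expectations in both definitions also run over the draw of $p$.
A deterministic predictor is the special case of a point mass.
In either case the learner may toss coins during training.

\section{Reducing Panprediction to Step Calibration}\label{sec:reduce}

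\begin{theorem}\label{thm:reduce}
Under Assumption~\ref{as:bv}, every $(\cG,\cH,\eps)$-step calibrated predictor, deterministic or randomized, is an $(\cL,\cG,\cH,8\eps)$-panpredictor.
\end{theorem}

The proof bounds the excess loss pointwise by the residual $y-p(x)$ times functions of bounded variation. The following lemma passes from steps to such functions.

\begin{lemma}\label{lem:bv}
Let $Z$ and $T\in[0,1]$ be bounded random variables with $|\E[Z\,\one[T\le v]]|\le\beta$ for all $v\in[0,1]$. Then $|\E[Z\psi(T)]|\le(|\psi(1)|+V(\psi))\,\beta$ for every $\psi$ of bounded variation.
\end{lemma}

\begin{proof}
The Jordan decomposition gives $\psi=\psi(1)+\psi_+-\psi_-$, where $\psi_\pm$ are nonincreasing, vanish at $1$, and satisfy $\psi_+(0)+\psi_-(0)=V(\psi)$.
The constant term contributes at most $|\psi(1)|\beta$, by the hypothesis with $v=1$.
Next, $\psi_\pm(T)=\int_0^{\psi_\pm(0)}\one[\psi_\pm(T)>s]\,ds$, and each set $\{\psi_\pm>s\}$ has the form $[0,v]$ or $[0,v)$.
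The hypothesis extends to $[0,v)$ by dominated convergence, so $|\E[Z\psi_\pm(T)]|\le\psi_\pm(0)\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduce}]
Fix $\ell,g,h$, and let $\Delta(a)=\ell(a,1)-\ell(a,0)$, so that $|\Delta|\le2$ and $V(\Delta)\le2$.
For $p,q\in[0,1]$ we have $\ell_q=\ell_p+(q-p)\Delta$. Since $k_\ell(p)$ minimizes $\ell_p$, every action $a$ satisfies
\begin{equation}\label{eq:pointwise}
\ell_q(k_\ell(p))-\ell_q(a)\le(q-p)\bigl(\Delta(k_\ell(p))-\Delta(a)\bigr).
\end{equation}
For $a=k_\ell(q)$ the left side is nonnegative. Hence $\Delta\circ k_\ell$ is nonincreasing, and its variation is $\Delta(k_\ell(0))-\Delta(k_\ell(1))\le2$.

Now take $q=y$, $p=p(x)$, and $a=h(x)$ in \eqref{eq:pointwise}. The excess loss on $g$ is at most
\[
\E\bigl[(y-p(x))\,\Delta(k_\ell(p(x)))\bigm|g(x)=1\bigr]-\E\bigl[(y-p(x))\,\Delta(h(x))\bigm|g(x)=1\bigr].
\]
Apply Lemma~\ref{lem:bv} with $Z=y-p(x)$ and $\beta=\eps/\sqrt{P_g}$.
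For the first term use $T=p(x)$ and step calibration with $w=1$. For the second use $T=h(x)$ and step calibration with $v=1$.
Each term is at most $4\beta$ in absolute value.
\end{proof}

\section{Step Calibration via a Sweep of the Domain}\label{sec:sweep}

\begin{theorem}\label{thm:main}
Let $\eps,\delta\in(0,1)$. Under Assumption~\ref{as:dim}, there is a learner that draws
\[
O\left(\frac{d\log(2/(\eps\gamma))+\log(1/(\lambda\delta))}{\eps^2\gamma}\right)
\]
samples and, with probability at least $1-\delta$, returns a deterministic $(\cG,\cH,\eps)$-step calibrated predictor.
\end{theorem}

We first treat a finite domain and finitely many tests, with a bound that does not depend on the size of the domain. A cover then gives the theorem.

\subsection{Finite Domains}

In this subsection $\cX=\{1,\dots,K\}$, and $D(x,y)$ is the probability of the pair $(x,y)$.
Fix positive integers $m$ and $n$. The number $\eta=1/m$ serves as both the grid spacing and the learning rate.
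Let $\Phi$ be a nonempty finite set of \emph{tests} $\phi:\cX\times I_\eta\to[-1,1]$, and extend each $\phi(x,\cdot)$ to $[0,1]$ by linear interpolation.
If $u\in[0,1]$ and $\theta$ is uniform on $[0,1)$, then $p=\eta\lfloor mu+\theta\rfloor$ rounds $u$ to a neighboring grid point without bias. Therefore
\begin{equation}\label{eq:round}
|p-u|\le\eta\qquad\text{and}\qquad\E_\theta[\phi(x,p)]=\phi(x,u).
\end{equation}

A \emph{Poisson sample} consists of a Poisson$(n)$ number of independent draws from $D$.
The numbers of times that the pairs $(x,y)$ occur in it are independent Poisson variables with means $nD(x,y)$.
If $N$ is Poisson with mean $\mu$, then
\begin{equation}\label{eq:poisson}
\E\, e^{t(N-\mu)}=e^{\mu(e^t-1-t)}\le e^{\mu t^2}\qquad\text{for }|t|\le1.
\end{equation}
Taking $t=1$ and $\mu=2n$ shows that two independent Poisson samples contain at most $5n$ examples in total, except with probability $e^{-n}$.

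\begin{algorithm}[t]
\caption{Sweep}\label{alg:sweep}
\begin{algorithmic}[1]
\State Draw independent Poisson samples $S,S'$, with counts $N_{xy},N'_{xy}$, and define the residuals
\[
R_x(u)=\eta\sum_{y\in\{0,1\}}N_{xy}\,(y-u),\qquad R'_x(u)=\eta\sum_{y\in\{0,1\}}N'_{xy}\,(y-u).
\]
\State Set $w_0(\phi)\gets1$ for all $\phi\in\Phi$
\For{$x=1,\dots,K$}
\State $F_x(u)\gets\sum_\phi w_{x-1}(\phi)\,\phi(x,u)\big/\sum_\phi w_{x-1}(\phi)$
\State $u_x\gets$ the least $u\in[0,1]$ with $F_x(u)+\tanh R'_x(u)\le0$, or $1$ if there is none \label{line:root}
\State $p(x)\gets\eta\lfloor mu_x+\theta_x\rfloor$, for a fresh seed $\theta_x$ uniform on $[0,1)$
\State $w_x(\phi)\gets w_{x-1}(\phi)\exp\bigl(R_x(u_x)\,\phi(x,p(x))\bigr)$ for all $\phi\in\Phi$
\EndFor
\State \Return the function $p$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:finite}
If $n\eta^2\ge\log(2|\Phi|/\delta)$, then with probability at least $1-\delta$ the function $p$ returned by Algorithm~\ref{alg:sweep} satisfies
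\[
\E_D\bigl[(y-p(x))\,\phi(x,p(x))\bigr]\le6\eta\qquad\text{for all }\phi\in\Phi.
\]
\end{theorem}

We show that the final weights are small (Lemma~\ref{lem:weights}) and that a test with a large population bias must have a large weight (Lemma~\ref{lem:bias}).
In both lemmas the expectation is over the samples and the seeds.

\begin{lemma}\label{lem:weights}
$\E\sum_\phi w_K(\phi)\le|\Phi|\,e^{2n\eta^2}$.
\end{lemma}

\begin{proof}
Let $W_x=\sum_\phi w_x(\phi)$.
Condition on $S$, $S'$, and the seeds before round $x$, and abbreviate $F=F_x(u_x)$, $R=R_x(u_x)$, and $R'=R'_x(u_x)$.
The function in line~\ref{line:root} is continuous. So $F+\tanh R'$ is zero, or it is negative and $u_x=0$, or it is positive and $u_x=1$.
Since $R_x(0)\ge0\ge R_x(1)$, in every case
\[
(F+\tanh R')\sinh R\le0.
\]
By convexity, $e^{Rt}\le\cosh R+t\sinh R$ for $t\in[-1,1]$. Averaging over the tests and using \eqref{eq:round},
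\begin{equation}\label{eq:cosh}
\frac{\E_{\theta_x}W_x}{W_{x-1}}\le\cosh R+F\sinh R\le\cosh R-\tanh R'\sinh R=\frac{\cosh(R-R')}{\cosh R'}\le\cosh(R-R').
\end{equation}
Let $Z_{xy}=\eta(N_{xy}-N'_{xy})$. Then $R-R'=(1-u_x)Z_{x1}-u_xZ_{x0}$ lies between $Z_{x1}$ and $-Z_{x0}$, so $\cosh(R-R')\le\cosh Z_{x0}\cosh Z_{x1}$.
This last bound depends only on the samples. Iterating it gives
\[
\E[W_K\mid S,S']\le|\Phi|\prod_{x,y}\cosh Z_{xy}.
\]
The $Z_{xy}$ are independent and symmetric, and \eqref{eq:poisson} gives $\E\cosh Z_{xy}=\E\,e^{Z_{xy}}\le e^{2nD(x,y)\eta^2}$.
The lemma follows because $\sum_{x,y}D(x,y)=1$.
\end{proof}

\begin{lemma}\label{lem:bias}
Let $b(\phi)=\sum_{x,y}D(x,y)\,(y-u_x)\,\phi(x,p(x))$. For each $\phi\in\Phi$, we have $\E\bigl[e^{n\eta\, b(\phi)}/w_K(\phi)\bigr]\le e^{n\eta^2}$.
\end{lemma}

\begin{proof}
Put $t_{xy}=\eta\,(y-u_x)\,\phi(x,p(x))$, so that $|t_{xy}|\le\eta$ and
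\[
\frac{e^{n\eta\, b(\phi)}}{w_K(\phi)}=\prod_{x=1}^K\exp\Bigl(\sum_y t_{xy}\bigl(nD(x,y)-N_{xy}\bigr)\Bigr).
\]
Condition on $S'$, all the seeds, and the counts $N_{zy}$ with $z<x$.
This fixes the first $x-1$ factors. It also fixes $t_{x0}$ and $t_{x1}$, because $u_x$ and $p(x)$ are chosen before the counts of $S$ at $x$ are read.
Those counts, $N_{x0}$ and $N_{x1}$, are still independent Poisson variables.
By \eqref{eq:poisson}, the $x$th factor has conditional expectation at most $\exp(n\eta^2\sum_yD(x,y))$.
Apply this for $x=K,K-1,\dots,1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
By the two lemmas, Markov's inequality, and $2|\Phi|/\delta\le e^{n\eta^2}$, each of the bounds
\[
\sum_\phi w_K(\phi)\le e^{3n\eta^2},\qquad\sum_\phi\frac{e^{n\eta\, b(\phi)}}{w_K(\phi)}\le e^{2n\eta^2}
\]
fails with probability at most $\delta/2$.
When both hold, multiplying them gives $b(\phi)\le5\eta$ for every $\phi$.
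Replacing $y-u_x$ by $y-p(x)$ in $b(\phi)$ changes it by at most $\eta$.
\end{proof}

\subsection{General Domains}

We use two classical facts about a class $\mathcal C$ of sets. Let $\Pi_{\mathcal C}(k)$ be the largest number of patterns that $\mathcal C$ induces on $k$ points.
\begin{itemize}
\item \emph{Sauer's lemma}~\citep{Sau,BEHW}. If $\mathcal C$ has VC dimension at most $d$ and $k\ge d\ge1$, then $\Pi_{\mathcal C}(k)\le(ek/d)^d$.
\item \emph{The $\eps$-net theorem}~\citep{BEHW}. Draw $n\ge8/\eta$ independent points from a distribution. Except with probability $2\Pi_{\mathcal C}(2n)\,2^{-\eta n/2}$, every set in $\mathcal C$ of probability greater than $\eta$ contains one of them.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m=\lceil7/(\eps\sqrt\gamma)\rceil$ and $\eta=1/m$.
Let $\cF$ be the class of indicators $f(x)=g(x)\one[h(x)\le w]$ with $g\in\cG$, $h\in\cH$, and $w\in[0,1]$.
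Only the thresholds $w\in I_\lambda$ matter, so Sauer's lemma gives $\Pi_\cF(2n)\le B:=(1+1/\lambda)(2en/d)^{2d}$ for $n\ge d$. Take
\[
n=\Bigl\lceil m^2\Bigl(4d\log(8m^2)+2\log\frac{8(m+1)(1+1/\lambda)}{\delta}\Bigr)\Bigr\rceil,
\]
which has the order stated in the theorem.
The inequality $\log(ez)\le z$ at $z=n\eta^2/(4d)$ gives $2d\log(2en/d)\le2d\log(8m^2)+n\eta^2/2$. Hence
\begin{equation}\label{eq:n}
n\eta^2\ge\log\bigl(8(m+1)B/\delta\bigr).
\end{equation}

Draw $n$ contexts, and form $\cF'\subseteq\cF$ by keeping one function for each pattern on them, so that $|\cF'|\le B$.
Apply the $\eps$-net theorem to the sets $\{f\ne f'\}$ with $f,f'\in\cF$, which induce at most $B^2$ patterns on $2n$ points.
Since $m\ge7$, the failure probability is at most $2B^22^{-\eta n/2}\le2B^2e^{-2n\eta^2}\le\delta/4$.
Outside this event, every $f\in\cF$ has a representative $f'\in\cF'$ with $\Pr_D(f\ne f')\le\eta$.

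Now identify each context $x$ with the vector $(f'(x))_{f'\in\cF'}$, which makes the domain finite.
Run Algorithm~\ref{alg:sweep} on fresh samples with the tests
\[
\phi(x,p)=\pm f'(x)\,\one[p\le v],\qquad f'\in\cF',\ v\in I_\eta.
\]
There are at most $2(m+1)B$ of them, so by \eqref{eq:n} Theorem~\ref{thm:finite} applies with failure probability $\delta/2$.
Abort if the algorithm asks for more than $5n$ examples, which has probability at most $e^{-n}\le\delta/4$.

Thus we use at most $6n$ samples, and all three steps succeed with probability at least $1-\delta$.
In that case, since $p$ takes values in $I_\eta$, all $v,w\in[0,1]$, $g\in\cG$, and $h\in\cH$ satisfy
\[
\Bigl|\E_D\bigl[(y-p(x))\,\one[p(x)\le v,\ h(x)\le w]\,g(x)\bigr]\Bigr|\le6\eta+\eta\le\eps\sqrt\gamma\le\eps\sqrt{P_g}.
\]
Dividing by $P_g$ completes the proof.
\end{proof}

Running Theorem~\ref{thm:main} with $\eps/8$ and applying Theorem~\ref{thm:reduce} gives the panprediction bound.

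\begin{corollary}\label{cor:pan}
Under Assumptions~\ref{as:bv} and~\ref{as:dim}, with $\lambda=\Omega(\eps)$, the number of samples in \eqref{eq:headline} suffices to learn a deterministic $(\cL,\cG,\cH,\eps)$-panpredictor with probability at least $1-\delta$. The same predictor is also a randomized panpredictor.
\end{corollary}

\section{Connections to Omniprediction, Multi-group Learning, and Indistinguishability}

\subsection{Omniprediction and Multi-group Learning}

The consequences drawn in \citep{BHHLZ} carry over.
With $\cG=\{\cX\}$ and $\gamma=1$, Corollary~\ref{cor:pan} gives a deterministic omnipredictor for all losses satisfying Assumption~\ref{as:bv}.
With binary hypotheses and the zero-one loss, it shows that $\one[p(x)\ge1/2]$ is a deterministic multi-group learner.
For constant $\gamma$, both use $\tO(\eps^{-2})$ samples.

\subsection{Outcome Indistinguishability}

Theorem~\ref{thm:finite} uses nothing about step functions. It therefore also gives the general sample complexity bound of Noarov and Roth~\citep{NR} for finite families of outcome indistinguishability tests~\citep{DKRRY}. They state that bound up to logarithmic factors, and the sweep loses none.

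\begin{proposition}
Let $\cX$ be arbitrary, let $\eps,\delta\in(0,1)$, and let $\Phi$ be a finite family of functions $\cX\times[0,1]\to[-1,1]$. From $O(\eps^{-2}\log(2|\Phi|/\delta))$ samples one can learn, with probability at least $1-\delta$, a deterministic $p$ with $|\E_D[(y-p(x))\phi(x,p(x))]|\le\eps$ for all $\phi\in\Phi$.
\end{proposition}

\begin{proof}
Take $m=\lceil7/\eps\rceil$ and $n=\lceil m^2\log(8|\Phi|/\delta)\rceil$.
Restrict the tests to $\cX\times I_\eta$, round their values to multiples of $\eta$, and include their negatives.
Identifying contexts on which all rounded tests agree leaves a finite domain.
Theorem~\ref{thm:finite}, with failure probability $\delta/2$, gives error $6\eta$, and undoing the rounding adds at most $\eta$.
At most $5n$ samples are drawn, except with probability $e^{-n}\le\delta/2$.
\end{proof}

\section{Discussion}

Letting the contexts index the rounds removes the need to turn a sequence of predictors into a single one.
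We close with two questions that the argument does not answer.
\begin{itemize}
\item Can the sweep adapt to the size of each group? Our bound has a factor $1/\gamma$, as the randomized bound of \citep{BHHLZ} does. Removing it seems to call for a separate learning rate for each group, whereas \eqref{eq:cosh} uses one rate for all tests.
\item Can the sweep be made oracle-efficient? Like the algorithms of \citep{BHHLZ}, it works with a cover that may be exponentially large in $d$. Okoroafor~\citep{Oko} avoids this for multi-group learning by other means.
\end{itemize}

\begin{thebibliography}{99}\small

\bibitem{BHHLZ}
S.~Balakrishnan, N.~Haghtalab, D.~Hsu, B.~Lee, and E.~Zhao.
Panprediction: Optimal predictions for any downstream task and loss.
arXiv:2510.27638, 2025.

\bibitem{NR}
G.~Noarov and A.~Roth.
Optimal deterministic multicalibration and omniprediction.
arXiv:2606.20557, 2026.

\bibitem{GKRSW}
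P.~Gopalan, A.~T. Kalai, O.~Reingold, V.~Sharan, and U.~Wieder.
Omnipredictors. In \emph{ITCS}, 2022.

\bibitem{RY}
G.~N. Rothblum and G.~Yona.
Multi-group agnostic PAC learnability. In \emph{ICML}, 2021.

\bibitem{TH}
C.~J. Tosh and D.~Hsu.
Simple and near-optimal algorithms for hidden stratification and multi-group learning. In \emph{ICML}, 2022.

\bibitem{GHKRW}
P.~Gopalan, L.~Hu, M.~P. Kim, O.~Reingold, and U.~Wieder.
Loss minimization through the lens of outcome indistinguishability. In \emph{ITCS}, 2023.

\bibitem{OKK}
P.~Okoroafor, R.~Kleinberg, and M.~P. Kim.
Near-optimal algorithms for omniprediction. arXiv:2501.17205, 2025.

\bibitem{QZ}
M.~Qiao and E.~Zhao.
Truthfulness of decision-theoretic calibration measures. In \emph{COLT}, 2025.

\bibitem{HJZ}
N.~Haghtalab, M.~I. Jordan, and E.~Zhao.
A unifying perspective on multi-calibration: Game dynamics for multi-objective learning. In \emph{NeurIPS}, 2023.

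\bibitem{BNSSSU}
R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman.
Algorithmic stability for adaptive data analysis. In \emph{STOC}, 2016.

\bibitem{GT}
I.~Gibbs and R.~J. Tibshirani.
Sample-efficient omniprediction for proper losses. arXiv:2510.12769, 2025.

\bibitem{LNR}
J.~Lu, G.~Noarov, and A.~Roth.
Calibrated multiaccuracy: Deterministic and randomized sample complexity. arXiv:2611.03305, 2026.

\bibitem{Oko}
P.~Okoroafor.
Sample-optimal multi-group learning with an ERM oracle. arXiv:2610.15916, 2026.

\bibitem{FS}
Y.~Freund and R.~E. Schapire.
A decision-theoretic generalization of on-line learning and an application to boosting.
\emph{Journal of Computer and System Sciences}, 55(1):119--139, 1997.

\bibitem{VTS}
V.~Vovk, A.~Takemura, and G.~Shafer.
Defensive forecasting. In \emph{AISTATS}, 2005.

\bibitem{Fos}
D.~P. Foster.
A proof of calibration via Blackwell's approachability theorem.
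\emph{Games and Economic Behavior}, 29:73--78, 1999.

\bibitem{GJNPR}
V.~Gupta, C.~Jung, G.~Noarov, M.~M. Pai, and A.~Roth.
Online multivalid learning: Means, moments, and prediction intervals. In \emph{ITCS}, 2022.

\bibitem{RS}
A.~Rakhlin and K.~Sridharan.
Online learning with predictable sequences. In \emph{COLT}, 2013.

\bibitem{Sau}
N.~Sauer.
On the density of families of sets.
\emph{Journal of Combinatorial Theory, Series A}, 13(1):145--147, 1972.

\bibitem{BEHW}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
Learnability and the Vapnik--Chervonenkis dimension.
\emph{Journal of the ACM}, 36(4):929--965, 1989.

\bibitem{DKRRY}
C.~Dwork, M.~P. Kim, O.~Reingold, G.~N. Rothblum, and G.~Yona.
Outcome indistinguishability. In \emph{STOC}, 2021.

\end{thebibliography}

\appendix

\section{Additional Remarks on Sections~\ref{sec:prelim} and~\ref{sec:sweep}}

Nothing in this appendix is needed for the proofs above.

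\subsection{Quantized Hypotheses}\label{app:quant}

Quantization enters only through the bound on $\Pi_\cF$.
If $\cH$ is not quantized but the sets $\{h\le w\}$, with both $h$ and $w$ varying, have VC dimension at most $d_H$, then Theorem~\ref{thm:main} holds by the same proof with $\lambda$ replaced by $1$.

Pseudo-dimension alone does not control those sets.
Enumerate the finite subsets of $\mathbb N$ as $A_1,A_2,\dots$, and let $h_j=2^{-j}(1-\frac14\one_{A_j})$.
These functions are totally ordered pointwise, so their pseudo-dimension is at most $1$.
Yet $\{h_j\le\frac34\,2^{-j}\}=A_j$, so their sublevel sets shatter every finite set.
This is why we keep the quantization convention of \citep{BHHLZ}.

\subsection{Storing the Predictor}

Algorithm~\ref{alg:sweep} draws one seed per context, and $K$ may be enormous. This is only for ease of exposition.
Let $j(x)$ be the number of examples in $S$ whose context precedes $x$.
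Draw independent seeds $\theta_0,\theta_1,\dots$, and use $\theta_{j(x)}$ in round $x$.

The proof of Lemma~\ref{lem:bias} is unchanged, because $j(x)$ depends only on counts at earlier contexts.
In the proof of Lemma~\ref{lem:weights}, a context that is absent from $S$ has $R_x=0$ and leaves the weights alone.
A context that is present in $S$ uses a seed on which the current weights do not depend, so \eqref{eq:cosh} still holds.

The predictor is then specified by the tests, the two samples, and $|S|+1$ seeds.
To evaluate $p(x)$, run the loop on the contexts of $S$ that precede $x$, and then on $x$ itself.

\end{document}
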